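# Selection probabilities for componentwise Hastings algorithms: a square-root law for warm-start sampling of log-concave targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A componentwise Hastings sampler moves one of $d$ coordinates per iteration, while a joint sampler moves all of them. We determine how many componentwise iterations are needed, in the worst case over log-concave targets, to do the work of one joint iteration. The joint sampler is a random walk with diagonal Gaussian proposal and acceptance rate bounded below. The comparison concerns convergence from a warm start to a small fixed accuracy, and ignores powers of the logarithm of the joint sampler's mixing time.

With equal selection probabilities the answer is $d$. With the best fixed selection probabilities it is $\sqrt d$. An explicit rule attains $\sqrt d$: tune each component by its acceptance rate, and visit it in proportion to the ratio of its joint step size to its own step size. No smoothness or condition number is assumed. No fixed selection probabilities and reversible single-site updates, including exact Gibbs updates, achieve a smaller exponent.

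For a convex body with inradius $r$ and Poincaré constant $V$, the same argument gives weighted coordinate hit-and-run a warm-start mixing time of order $d^{5/2}V/r^2$, up to logarithms. This exponent is also optimal.

*Keywords:* Markov chain Monte Carlo; Metropolis-within-Gibbs; Selection probabilities; Random proposal distributions; Log-concavity; Weak Poincaré inequality

## 1. Introduction

A Hastings sampler for a $d$-dimensional target may propose changes to all coordinates at once, or to one coordinate at a time. The componentwise version is attractive because moving one coordinate often costs about $1/d$ as much as moving all of them. It requires two choices, the selection probabilities $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_d)$ and the proposal distributions.

Levine et al. (2005) proposed leaving both choices to the computer. They selected $\boldsymbol\alpha$ by minimizing an estimated risk, and fitted the random proposal distributions of Besag et al. (1995) by coercing acceptance rates or matching moments. They left open the relation between these choices and the convergence rate. We ask whether automatic choices can guarantee that componentwise updating pays off, and by how much.

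The question is well understood for regular targets. For product densities, Neal and Roberts (2006) show that updating a larger fraction of the coordinates does not improve the limiting efficiency of a random walk sampler. For smooth, strongly log-concave targets with condition number $\kappa$, Ascolani et al. (2024) obtain a relaxation time of order $\kappa d$ for the Gibbs sampler. Secchi and Zanella (2025) extend this to random walk updates, and Power (2026) to unequal selection probabilities. The joint sampler obeys a bound of the same order (Andrieu et al., 2024). Chimisov et al. (2018) choose $\boldsymbol\alpha$ from a Gaussian approximation.

These results do not compare the two samplers on a general target, and many log-concave targets have no finite condition number. As an example, take the gamma frailty model that motivated Levine et al. (2005), with proper priors, a piecewise constant baseline hazard and a fixed frailty variance. The posterior is log-concave in the regression coefficients, log frailties and log hazards, but its curvature is unbounded. Parameter constraints and norm penalties raise the same difficulty.

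Without smoothness, most is known about the Gibbs sampler on a convex body, called coordinate hit-and-run. Polynomial bounds are due to Narayanan and Srivastava (2022) and Laddha and Vempala (2023). For inradius $r$ and Poincaré constant $V$, Kook and Vempala (2026) bound its relaxation time by order $d^3V/r^2$, against $d^2V/r^2$ for moves in arbitrary directions. A loss of $d$ would cancel the whole saving from componentwise updates.

We show that selection probabilities reduce the worst-case loss from $d$ to $\sqrt d$, and no further. Let $\sigma_1,\dots,\sigma_d$ be the step sizes of a joint sampler whose acceptance rate is bounded below. Let $\gamma_i$ be a step size at which updates of component $i$ alone have a moderate acceptance rate, such as $0.44$. The rule is

$$\alpha_i=\frac{\sigma_i/\gamma_i}{\sum_j\sigma_j/\gamma_j}. \tag{1}$$

For every log-concave target, the resulting sampler has a warm-start mixing time at most $\sqrt d$ times that of the joint sampler, up to logarithms of the latter and at a small fixed accuracy. If each single-site update costs $O(1/d)$ joint updates, this is a guaranteed saving of order $\sqrt d$, up to the same logarithms.

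The proof rests on a variance inequality valid for all log-concave densities (Theorem 3.2). Like Kook and Vempala (2026), we argue by duality, writing a function as a sum of terms with mean zero along coordinate lines. We construct these terms from the Langevin resolvent, whose role in transferring Poincaré inequalities to Markov chains is discussed by Andrieu and Power (2026). The main new step is a Hardy inequality that replaces the varying width of each full conditional by one number, which the acceptance rate measures. Its proof uses the needle decomposition of Klartag (2017).

Section 2 defines the samplers and relates acceptance rates to the geometry of the target. Section 3 gives the upper bounds. Section 4 uses random proposal distributions to replace tuning by a single pilot draw. Section 5 proves sharpness, and Section 6 discusses variants and limitations. The proof of Theorem 3.2 is in Appendix A.

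## 2. Hastings algorithms

Throughout, $d\ge2$ and $\pi$ is a log-concave probability density on $\mathbb R^d$. The letters $c,C$ and the symbols $\lesssim,\gtrsim$ involve only universal constants. The constants $c_a,C_a$ depend only on a number $a\in(0,1/2]$. We write $Z$ for a standard normal vector and $\xi$ for a standard normal scalar.

**Algorithm 2.1.** Joint sampler $J_{\boldsymbol\sigma}$

1. From the current state $X$, `generate` $X^*=X+(\sigma_1Z_1,\dots,\sigma_dZ_d)$.
2. `Move` to $X^*$ with probability $\min\{1,\pi(X^*)/\pi(X)\}$.

**Algorithm 2.2.** Componentwise sampler $P_{\boldsymbol\alpha}=\sum_i\alpha_iP_{i,\gamma_i}$

1. `Choose` $i$ with probability $\alpha_i$.
2. `Generate` $X^*=X+\gamma_i\xi e_i$.
3. `Move` to $X^*$ with probability $\min\{1,\pi(X^*)/\pi(X)\}$.

A sampler $P$ with symmetric increment $W$ has Dirichlet form

$$\mathcal E_P(f)=\langle f,(I-P)f\rangle_\pi=\tfrac12E\int\min\{\pi(x),\pi(x+W)\}\{f(x+W)-f(x)\}^2dx. \tag{2}$$

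We write $\mathcal E_{i,\gamma}$ for the form of $P_{i,\gamma}$. With Gaussian increments these kernels are positive semidefinite (Baxendale, 2005). Any $\pi$-reversible kernel $Q$ that changes only coordinate $i$ satisfies

$$\mathcal E_Q(f)\le2E_\pi\operatorname{Var}(f\mid X_{-i}). \tag{3}$$

### 2.1. Relaxation and mixing times

Random walk samplers on log-concave targets need not have a spectral gap. We therefore use weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022). Let $\tau_\varepsilon(P)$ be the least $\tau$ such that

$$\operatorname{Var}_\pi f\le\tau\,\mathcal E_P(f)+\varepsilon\qquad\text{whenever }|f|\le1.$$

It is at most the inverse spectral gap. The warm-start mixing time $t_P(M,\eta)$ is the least $n$ such that $\|\mu P^n-\pi\|_{TV}\le\eta$ for all distributions $\mu\le M\pi$. The following standard lemma connects the two.

**Lemma 2.1.** *Let $P$ be $\pi$-reversible and positive semidefinite. Then*

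a. *$\operatorname{Var}_\pi(P^nf)\le\varepsilon+e^{-n/\tau_\varepsilon}$ whenever $|f|\le1$;*

b. *$t_P(M,\eta)\le\lceil\tau_\varepsilon\log(1/\varepsilon)\rceil$ for $\varepsilon=\eta^2/(2M)$;*

c. *$\tau_{4\eta}\le t_P(2,\eta)$.*

**Proof.** Put $v_n=\operatorname{Var}_\pi(P^nf)$. Since $I-P^2\ge I-P$, the decreasing sequence $v_n$ satisfies $v_n-v_{n+1}\ge(v_n-\varepsilon)/\tau_\varepsilon$. This gives (a). Part (b) follows from $|\mu P^nf-\pi f|^2\le Mv_n$.

For (c), let $\phi=f-\pi f$ and $n=t_P(2,\eta)$. Starting from $(1+\phi/2)\pi$ shows that $\|P^n\phi\|_1\le4\eta$, so $\langle\phi,P^n\phi\rangle=\langle f,P^n\phi\rangle\le4\eta$. Now use $I-P^n\le n(I-P)$. ∎

### 2.2. Acceptance rates

Let $V$ be the Poincaré constant of $\pi$, the least number such that $\operatorname{Var}_\pi f\le V E_\pi|\nabla f|^2$. Interpreting $\nabla\pi$ as a vector measure, define

$$S=\int|\nabla\pi|,\qquad\rho(z)=\tfrac12\int|z\cdot\nabla\pi|,\qquad\rho_i=\rho(e_i)=\int\sup_{x_i}\pi(x)\,dx_{-i}.$$

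These are finite. For the uniform distribution on a convex body, $S$ is surface area divided by volume, and $\rho_i$ is the area of the projection along $e_i$ divided by volume.

Put $O(z)=\int\min\{\pi(x),\pi(x+z)\}dx$. The stationary acceptance rate for increment $W$ is $EO(W)$.

**Lemma 2.2.**

a. *$1-\rho(z)\le O(z)\le e^{-\rho(z)}$.*

b. *If $P_{i,\gamma}$ has acceptance rate in $[a,1-a]$, then $a\le\gamma\rho_i\le1/a$.*

c. *If $J_{(1,\dots,1)}$ has acceptance rate at least $a$, then $S\le C_a$.*

d. *$\sum_i\rho_i^2\le S^2/4$ and $\rho_i^{-2}\le32V$. In particular $S^2V\ge d/8$.*

**Proof.** Fix a unit vector $e$. Draw $X\sim\pi$ and a level uniformly from $(0,\pi(X))$. Let $\ell$ be the length of the chord through $X$, in direction $e$, of the set where $\pi$ exceeds that level. Integration along chords gives

$$O(te)=E(1-t/\ell)_+\quad(t\ge0),\qquad E(1/\ell)=\rho(e). \tag{4}$$

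This proves the lower bound in (a), and shows that the right derivative of $O(te)$ at zero is $-\rho(e)$. By Prékopa's theorem $O$ is log-concave, which gives the upper bound. We record the consequence

$$\Pr(\ell\ge2t)\le2e^{-t\rho(e)}. \tag{5}$$

Part (b) follows from (a), since $E|\xi|\le1$ and $Ee^{-\theta|\xi|}\le1/\theta$.

For (c), note that $\rho$ is a norm. Let $\theta$ be its maximum on the unit sphere, attained at $e$. Then $\rho(z)\ge\theta|e\cdot z|$, so $a\le Ee^{-\rho(Z)}\le1/\theta$. The Gaussian Poincaré inequality gives $\operatorname{Var}\rho(Z)\le a^{-2}$. Also $\Pr\{\rho(Z)\le\log(2/a)\}\ge a/2$. By Chebyshev's inequality, $\tfrac12S\,E|\xi|=E\rho(Z)\le C_a$.

The first claim in (d) is Minkowski's inequality. For the second, $O(te_i)\le\Pr(|X_i-EX_i|\ge t/2)\le4V/t^2$. Take $t=1/(2\rho_i)$ and apply (a). ∎

## 3. Choice of selection probabilities

### 3.1. Sweep strategy

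Below, $\varepsilon_0\in(0,1/4]$ is a universal constant, fixed in Lemma 3.3.

**Theorem 3.1.** *Suppose that*

a. *$\pi$ is log-concave;*

b. *$J_{\boldsymbol\sigma}$ has acceptance rate at least $a$; and*

c. *each $P_{i,\gamma_i}$ has acceptance rate in $[a,1-a]$.*

*Put $T=\tau_{\varepsilon_0}(J_{\boldsymbol\sigma})$. Then $\sum_i(\sigma_i/\gamma_i)^2\le C_a$. For all positive selection probabilities and all $\varepsilon\in(0,1/2)$,*

$$\tau_\varepsilon(P_{\boldsymbol\alpha})\le C_a\Big(\max_i\frac{\sigma_i}{\alpha_i\gamma_i}\Big)\frac T\varepsilon\log^{11}\Big(2+\frac T\varepsilon\Big). \tag{6}$$

*The maximum is at most $C_a\sqrt d$ under rule (1), and at most $C_ad$ under equal selection probabilities.*

By Lemma 2.1, $T\le t_{J_{\boldsymbol\sigma}}(2,\varepsilon_0/4)$. Thus (6) compares the componentwise sampler with the actual performance of the joint sampler on the same target. It follows from an inequality that does not mention the joint sampler.

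**Theorem 3.2.** *Let $\pi$ be log-concave and let $a\le\gamma_i\rho_i\le1/a$ for all $i$. For $\varepsilon\in(0,1/2)$ and $|f|\le1$,*

$$\operatorname{Var}_\pi f\le\frac{C_a}{\varepsilon}\log^{11}\Big(\frac{16S^2V}{\varepsilon}\Big)\,SV\sum_{i=1}^d\rho_i\,\mathcal E_{i,\gamma_i}(f)+\varepsilon. \tag{7}$$

The proof is in Appendix A. To see where the coefficient $S\rho_i$ comes from, write $\pi=e^{-U}$. After discarding a small amount of mass, we may arrange that $|\nabla U|$ is at most of order $S$, up to logarithms. The cost of moving mass along coordinate $i$ is then governed by $E(\partial_iU)^2$, which is at most of order $S\,E|\partial_iU|=2S\rho_i$. The difficulty is that the mass to be moved could lie where the $i$th full conditional is unusually narrow. The Hardy inequality controls this possibility.

The remaining ingredient is a lower bound for the joint sampler. Facts (F1) and (F2), used in its proof, are stated in Section A.1.

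**Lemma 3.3.** *There is a universal $\varepsilon_0\in(0,1/4]$ such that $\tau_{\varepsilon_0}(J_{(1,\dots,1)})\ge cV$ for every log-concave $\pi$.*

**Proof.** By (F1), some 1-Lipschitz function has variance at least $cV$. By (F2), truncating it at distance $C\sqrt V$ from its mean preserves half of this lower bound. After centering and rescaling, we obtain $f$ with $|f|\le1$, $\operatorname{Var}_\pi f\ge2\varepsilon_0$ and Lipschitz constant at most $C/\sqrt V$.

Log-concavity gives $\min\{\pi(x),\pi(x+Z)\}\le\pi(x+Z/2)$. Hence

$$\mathcal E_J(f)\le\tfrac12\int E\{f(y+Z/2)-f(y-Z/2)\}^2\pi(y)\,dy\le C/V.$$

The last step is the Gaussian Poincaré inequality, applied to an odd function of $Z$. ∎

**Proof of Theorem 3.1.** Rescale the coordinates so that every $\sigma_i=1$. By Lemma 2.2, $S\le C_a$, $\sum\rho_i^2\le C_a$, and $1/\gamma_i$ is within a factor $1/a$ of $\rho_i$. By Lemma 3.3, $V\le CT$. Insert these bounds and

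$$\sum_i\rho_i\mathcal E_{i,\gamma_i}\le\Big(\max_i\rho_i/\alpha_i\Big)\mathcal E_{P_{\boldsymbol\alpha}}$$

into (7). Under rule (1), the maximum in (6) equals $\sum\sigma_i/\gamma_i$, which is at most $C_a\sqrt d$ by the Cauchy–Schwarz inequality. Under equal probabilities it is $d\max_i\sigma_i/\gamma_i\le C_ad$. ∎

The theorem controls both criteria discussed by Levine et al. (2005), convergence and estimator precision.

**Corollary 3.4.** *Under the conditions of Theorem 3.1 and rule (1), for $M\ge1$ and $0<\eta<1$,*

$$t_{P_{\boldsymbol\alpha}}(M,\eta)\le C_a\sqrt d\,\frac{MT}{\eta^2}\log^{12}\Big(2+\frac{MT}{\eta^2}\Big).$$

*If $X^{(0)}\sim\mu\le M\pi$, $|h|\le1$ and $n\ge2$, then*

$$E\Big\{\frac1n\sum_{j<n}h(X^{(j)})-\pi h\Big\}^2\le C_aM\,\frac{\sqrt d\,T\log^{13}n}{n}.$$

**Proof.** Lemmas 2.2 and 3.3 give $T\ge c_ad$. The first claim then follows from Lemma 2.1(b).

The mean squared error is at most $M$ times its stationary value. By positivity it is therefore at most $(4M/n)\sum_{j<n}\operatorname{Var}_\pi(P_{\boldsymbol\alpha}^jh)$. For $1\le j<n$, put $\varepsilon_j=C'_a\sqrt d\,T\log^{12}n/j$, with $C'_a$ large. If $\varepsilon_j<1/2$, then $T$ and $1/\varepsilon_j$ are at most $n$, and (6) gives $j\ge\tau_{\varepsilon_j}\log(1/\varepsilon_j)$. The $j$th variance is then at most $2\varepsilon_j$. The same bound is trivial when $\varepsilon_j\ge1/2$. Sum over $j$. ∎

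### 3.2. Gibbs samplers

By (3), the same upper bounds hold when the Hastings updates are replaced by exact draws from the full conditionals. For a convex body with inradius $r$ we have $S\le d/r$, and hence $S\sum\rho_i\le\sqrt d\,S^2/2\le d^{5/2}/(2r^2)$. Theorem 3.2 gives the following.

**Corollary 3.5.** *Let $\pi$ be uniform on a convex body with inradius $r$. Let $G$ be the Gibbs sampler that selects coordinate $i$ in proportion to the area of the projection of the body along $e_i$. For $\varepsilon\in(0,1/2)$,*

$$\tau_\varepsilon(G)\le\frac C\varepsilon\,\frac{d^{5/2}V}{r^2}\log^{11}\Big(\frac{16d^2V}{r^2\varepsilon}\Big).$$

The cubic bound of Kook and Vempala (2026) is for equal selection probabilities. It is a spectral gap bound, so its dependence on the starting distribution and the accuracy is better than ours.

## 4. Random proposal distributions

Rule (1) requires tuning $d$ step sizes. A random proposal distribution makes this unnecessary. One pilot draw locates every $\rho_i$ to within a polynomial factor, and a random scale covers the remaining range at logarithmic cost. The chord measurements below are those of slice sampling (Neal, 2003).

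**Algorithm 4.1.** Componentwise sampler with pilot tuning

1. `Initialization`, given $\boldsymbol\sigma$, $M\ge1$ and $\eta\in(0,1)$
   - a. `Draw` a pilot point $\tilde X$ from a distribution bounded by $M\pi$, independently of $X^{(0)}$. `Draw` a level uniformly from $(0,\pi(\tilde X))$.
   - b. For each $i$, let $\ell_i$ be the length of the $i$th coordinate chord through $\tilde X$ of the set where $\pi$ exceeds this level. `Find` $\hat\ell_i\in[\ell_i/4,\ell_i]$.
   - c. `Set` $\alpha_i\propto\sigma_i/\hat\ell_i$ and $m=\lceil\log_2(12dM/\eta)\rceil$.
2. At each iteration
   - a. `Choose` $i$ with probability $\alpha_i$, and $j$ uniformly from $\{-m,\dots,m\}$.
   - b. `Apply` $P_{i,\gamma}$ with $\gamma=2^j\hat\ell_i$.

In step 1b, take the largest $t$ of the form $2^j\sigma_i$ for which one of $\tilde X\pm te_i$ lies on the chord. Doubling or halving finds it with $O(1+|\log(\ell_i/\sigma_i)|)$ evaluations of the unnormalized full conditional.

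**Theorem 4.1.** *Assume conditions (a) and (b) of Theorem 3.1. With probability at least $1-\eta$ over step 1, the kernel $P$ of step 2 satisfies, for all $\varepsilon\in(0,1/2)$,*

$$\tau_\varepsilon(P)\le C_a\frac{Mm^2}{\eta}\,\sqrt d\;\frac T\varepsilon\log^{11}\Big(2+\frac T\varepsilon\Big).$$

**Proof.** Rescale so that every $\sigma_i=1$. By (4), (5) and Markov's inequality, each of the following fails with probability at most $\eta/3$:

$$\sum_i\ell_i^{-1}\le\frac{3M}\eta\sum_i\rho_i,\qquad\min_i\ell_i\rho_i\ge\frac{\eta}{3dM},\qquad\max_i\ell_i\rho_i\le2\log\frac{6dM}\eta.$$

Suppose all three hold. Then $\hat\ell_i\rho_i\in[2^{-m},2^m]$, so one of the $2m+1$ scales for component $i$ satisfies $\gamma\rho_i\in[1/2,2]$. Moreover,

$$\rho_i/\alpha_i=\rho_i\hat\ell_i\sum_j\hat\ell_j^{-1}\le C_a\,mM\sqrt d/\eta.$$

Discard the other scales from $\mathcal E_P$, and apply Theorem 3.2 with $S\le C_a$ and $V\le CT$. ∎

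Given the pilot stage, the sampler is a reversible, positive semidefinite Markov chain, so Lemma 2.1 applies. Fixing the parameters also avoids the difficulty found by Łatuszyński et al. (2013), that continually adapted selection probabilities may converge without the sampler being ergodic.

## 5. Extremal target distributions

Call $P$ a *single-site sampler* if $P=\sum\alpha_iQ_i$, where $\boldsymbol\alpha$ is fixed and each $Q_i$ is $\pi$-reversible and changes only coordinate $i$. This class includes Gibbs updates, and Hastings updates with arbitrary random or state-dependent proposals.

Put $Y=\|X\|_\infty$ and $Y_i=\max_{j\ne i}|X_j|$, where $X\sim\pi$.

**Lemma 5.1.** *If $Y$ has density at most $B$ and $E(Y-Y_i)^2\le D$ for every $i$, then every single-site sampler has $\tau_{1/4}\ge1/(128B^2D)$.*

**Proof.** Let $f$ be $4B(Y-\operatorname{median}Y)$, truncated to $[-1,1]$. It takes each of the values $\pm1$ with probability at least $1/4$, so $\operatorname{Var}f\ge1/2$. Since $Y_i$ is a function of $X_{-i}$, we have $E\operatorname{Var}(f\mid X_{-i})\le16B^2D$. Apply (3). ∎

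### 5.1. Gaussian and penalized Gaussian targets

**Theorem 5.2.** *Let $d$ be sufficiently large, $k=\sqrt{d/\log d}$, and*

$$\pi_1(x)\propto\exp\{-|x|^2/2-k\|x\|_\infty\},\qquad\pi_2(x)\propto\exp\{-|x|^2/2-d(x_1-x_2)^2/4\}.$$

*For both targets, the joint sampler with all $\sigma_i=\sigma=1/(4\sqrt d)$ has acceptance rate at least $1/4$ and spectral gap at least $c/d$. However,*

a. *for $\pi_1$, every single-site sampler has $\tau_{1/4}\ge c\,d^{3/2}/\log d$;*

b. *for $\pi_2$, every single-site sampler with equal selection probabilities has $\tau_{1/4}\ge cd^2$.*

By Lemma 2.1(c), the same lower bounds hold for $t_P(2,1/16)$. Both exponents in Theorem 3.1 are therefore sharp.

**Proof.** Write either target as $e^{-U}$. The difference $U(x+\sigma Z)-U(x)$ is at most a linear function of $Z$ plus a nonnegative even function $R(Z)$. For $\pi_1$ we take $R=\sigma^2|Z|^2/2+k\sigma\|Z\|_\infty$, so $ER\le1/32+1/2$. For $\pi_2$, $ER=1/16$. By symmetry and Jensen's inequality, the acceptance probability at every point is at least $\tfrac12e^{-ER}\ge1/4$.

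Andrieu et al. (2024) show that if $U-|x|^2/2$ is convex, $\sigma\le1$, and the acceptance probability is at least $1/4$ everywhere, then the spectral gap is at least $c\sigma^2$. This bound involves no smoothness constant, so it extends to $\pi_1$ by smoothing the norm.

For (a), let $F$ be the distribution function of $|\xi|$ and put $H=F'/F$. Then $H'(t)=-H(t)\{t+H(t)\}$. The density of $Y$ is proportional to $F'(t)F(t)^{d-1}e^{-kt}$, and its logarithm has derivative

$$(d-1)H(t)-t-k.$$

For large $d$ the mode $t_*$ therefore lies in $[1,\sqrt{2\log d}]$, and $(d-1)H(t_*)=t_*+k$. On $[t_*,t_*+1]$, the second derivative of the log density has absolute value

$$1+(d-1)H(t)\{t+H(t)\}\le Ck\sqrt{\log d}=C\sqrt d.$$

The density is thus comparable to its maximum on an interval of length $d^{-1/4}$, and we may take $B=Cd^{1/4}$.

The event $|X_i|>Y_i$ has probability $1/d$. Given this event and $X_{-i}$, the excess $Y-Y_i$ has density proportional to $e^{-ku}$ times a decreasing function of $u$. It is stochastically smaller than an exponential variable of rate $k$. So we may take $D=2/(dk^2)$, and Lemma 5.1 proves (a).

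For (b), let $f$ be $2(x_1+x_2)$, truncated to $[-1,1]$. Since $X_1+X_2\sim N(0,2)$, we have $\operatorname{Var}f\ge1/2$. Only two updates can change $f$, and $\operatorname{Var}(X_i\mid X_{-i})\le2/d$ for both. By (3), $\mathcal E_P(f)\le32/d^2$. ∎

In example (a), the maximum can be lowered only by updating the coordinate that attains it. Every coordinate is equally likely to play this role, so fixed selection probabilities cannot favor it.

### 5.2. A polytope

**Theorem 5.3.** *For sufficiently large $d$, let $\pi$ be uniform on $\{x:\|x\|_1+\sqrt d\,\|x\|_\infty\le d\}$. Every single-site sampler has*

$$\tau_{1/4}\ge c\,d^{3/2}\ge\frac{c'}{\log d}\,\frac{d^{5/2}V}{r^2}.$$

**Proof.** Order the $|X_i|$ as $z_1\ge\dots\ge z_d$, and put $z_{d+1}=0$. The vector with entries

$$D_j=(j+\sqrt d)(z_j-z_{j+1})/d$$

is uniform on the simplex $\{D_j\ge0,\ \sum D_j\le1\}$. Thus $Y=\sum b_jD_j$, with $b_j=d/(j+\sqrt d)$, has a log-concave density. Its variance is

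$$\frac1{d+2}\Big\{\frac{\sum b_j^2}{d+1}-\Big(\frac{\sum b_j}{d+1}\Big)^2\Big\}\ge\frac c{\sqrt d}-\frac{C\log^2d}d.$$

A log-concave density on the line is at most a constant divided by its standard deviation; see (A.1). Hence we may take $B=Cd^{1/4}$. Also $E(Y-Y_i)^2=E(z_1-z_2)^2/d\le2/d^2$. Lemma 5.1 gives the first inequality.

For the second, $r\ge\sqrt d/2$. Furthermore $z_i\le d\sum_{j\ge i}D_j/j$, and these upper bounds are distributed as the ordered absolute coordinates of a uniform point of $\{\|x\|_1\le d\}$. By symmetry, $\operatorname{Cov}(X)\le2I$. The bound $V\le C\|\operatorname{Cov}(X)\|_{op}\log d$ of Klartag (2023) completes the proof. ∎

## 6. Discussion

### 6.1. Alternative implementations

- *Risk-based selection probabilities.* Averaging rule (1) with any other fixed probability vector loses at most a factor of two in the Dirichlet form relative to either. Probabilities chosen for a particular estimand can therefore be combined with the guarantee of Theorem 3.1.
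- *Squared ratios.* Probabilities proportional to $(\sigma_i/\gamma_i)^2$ resemble the smoothness weights of Power (2026). Their average with equal probabilities also makes the maximum in (6) at most $C_a\sqrt d$, by the arithmetic–geometric mean inequality.
- *Correlated proposals.* If the joint proposal has covariance $AA'$, the results apply to componentwise moves along the columns of $A$. Such moves may cost more than moves in the original coordinates.

### 6.2. Scope of the comparison

Rule (1) is optimal in the worst case, up to logarithms. It need not be the best rule for a particular target. The upper bounds require log-concavity and a warm start, the mixing time bound is polynomial in $M/\eta$, and the powers of the logarithm have not been optimized. The lower bounds concern fixed selection probabilities and reversible updates. They leave open whether state-dependent selection or nonreversible updates can remove the factor $\sqrt d$ at the same cost per iteration.

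## Appendix A. Convergence proofs

### A.1. Results used

We use four published facts.

**(F1)** A log-concave density with Poincaré constant $V$ admits a 1-Lipschitz function of variance at least $cV$. Two log-concave densities at total variation distance at most $1/2$ have Poincaré constants within a universal factor of each other (Milman, 2009).

**(F2)** Under a Poincaré inequality with constant $V$, every 1-Lipschitz $F$ satisfies $\Pr(|F-EF|>t)\le Ce^{-ct/\sqrt V}$ (Bakry et al., 2014, Section 4.4).

**(F3)** Let $p=e^{-U}$ be a density with $U$ smooth and convex and with bounded Hessian. The operator $A=-\Delta+\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty\subset L^2(p)$. It satisfies Bochner's inequality $E_p\|\nabla^2F\|_{HS}^2\le E_p(AF)^2$ and the bound $\|\nabla e^{-tA}\phi\|_\infty\le\|\phi\|_\infty/\sqrt{2t}$ (Bakry et al., 2014, Chapters 3 and 4).

**(F4)** Let $m$ be a probability measure with smooth, positive, log-concave density on an open convex subset of Euclidean space. Suppose that $\int\phi\,dm=0$ and $\int|\phi(x)|(1+|x|)\,dm<\infty$. Then there are a 1-Lipschitz function $\psi$ and a decomposition of $m$ as a mixture of probability measures $m_\omega$, called needles, such that almost every needle has the following properties (Klartag, 2017, Theorems 1.2 and 1.5):

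- $\int\phi\,dm_\omega=0$;
- $m_\omega$ is a point mass, or has a log-concave density on an interval of a line;
- along that interval, $\psi$ equals arc length plus a constant.

### A.2. One-dimensional estimates

Let $q$ be a log-concave density on $\mathbb R$ with maximum $1/b$ at $t_*$. The length $\ell(v)$ of $\{q\ge e^{-v}/b\}$ is concave and nondecreasing, and $\int_0^\infty\ell(v)e^{-v}dv=b$. Jensen's inequality gives $\ell(1)\ge b$, while $\int q=1$ gives $\ell(1)\le eb$. Concavity then yields

$$b\le\ell(1),\qquad\ell(v)\le eb\max(1,v),\qquad q(t)\le b^{-1}e^{1-|t-t_*|/(eb)}. \tag{A.1}$$

In particular, $\{q<e^{-v}/b\}$ has probability at most $e(1+v)e^{-v}$ for $v\ge1$. Define

$$\mathcal D^q_s(f)=\frac1s\iint_{|t-t'|\le s}\min\{q(t),q(t')\}\{f(t)-f(t')\}^2dt\,dt'.$$

**Lemma A.1.** *Let $q$ also be smooth and positive. For bounded $f$ and bounded, locally absolutely continuous $w$,*

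$$\operatorname{Var}_qf\lesssim\Big(\frac sb+\frac{b^2}{s^2}\Big)\mathcal D_s^q(f), \tag{A.2}$$

$$\int w^2|q'|\lesssim\frac1b\int w^2q+b\int(w')^2q. \tag{A.3}$$

**Proof.** Rescale so that $b=1$, and put $J=\{q\ge1/e\}$ and $h=\min(s,1)$. Tile the line by consecutive intervals $I_j$, $j\in\mathbb Z$, of length $h/2$, with $t_*\in I_0\subset J$. Let $f_j$ be the Lebesgue average of $f$ on $I_j$. For $j\ge1$ put

$$d_j=\int_{I_j}(f-f_{j-1})^2q,\qquad Q_j=\int_{I_{j+1}}q.$$

If $t\in I_j$ and $t'\in I_{j-1}$, then $q(t')\ge q(t)/e$. Hence $\sum d_j\lesssim\mathcal D^q_h(f)$. Since $q$ decreases to the right of $t_*$, we also have $Q_j(f_j-f_{j-1})^2\le d_j$.

For $t\ge t_*$ and $u\ge0$, log-concavity and (A.1) give $q(t+u)/q(t)\le e^{1-u/e}$. Thus $Q_j/Q_l\le e^{1-c(j-l)h}$ for $j\ge l$. Apply Young's convolution inequality to

$$\sqrt{Q_j}\,|f_j-f_0|\le\sum_{l=1}^j\sqrt{Q_j/Q_l}\,\sqrt{d_l}$$

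to obtain $\sum Q_j(f_j-f_0)^2\lesssim h^{-2}\sum d_j$. The integral of $(f-f_0)^2q$ to the right of $I_0$ is therefore at most $Ch^{-2}\mathcal D_h^q(f)$. The left side is treated in the same way, and the bound on $I_0$ is immediate. Since $\mathcal D^q_h\le(s/h)\mathcal D^q_s$, (A.2) follows.

For (A.3), integration by parts on each side of $t_*$ gives

$$\int w^2|q'|\le2w(t_*)^2+2\int|ww'|q.$$

Since $|J|\ge1$, we have $w(t_*)^2\le\int_Jw^2+2\int_J|ww'|$. Finally, $q\ge1/e$ on $J$ and $2|ww'|\le w^2+(w')^2$. ∎

### A.3. Smoothing the target

**Lemma A.2.** *Let $0<\delta\le\varepsilon\le1/100$. There is a density $p=e^{-U}$ as in (F3) such that*

$$|\nabla U|\le\Lambda:=\frac S\varepsilon\log\frac{16}\delta,\qquad\|p-\pi\|_1\le3\varepsilon,\qquad\int(p-2\pi)_+\le\delta.$$

*Its Poincaré constant is at most $CV$, and $\rho_i/2\le\rho_i(p)\le2\rho_i$ for every $i$.*

**Proof.** Put $r=\varepsilon/S$ and $\pi_r(x)=\inf_{|z|\le r}\pi(x+z)$. Passing from a convex body to its inner parallel body at distance $r$ removes volume at most $r$ times the surface area. Applied to the level sets of $\pi$, together with the coarea formula, this gives $\int\pi_r\ge1-\varepsilon$.

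By Prékopa's theorem,

$$W(t)=\int\sup_{|z|\le t}\pi_r(x+z)\,dx$$

is log-concave in $t\ge0$. At $t=r$ the integrand is at most $\pi(x)$. Thus $W(0)\ge1/2$ and $W(r)\le1$, so $W((j+1)r)\le2^j$.

Now let $p_0(x)=\sup_y\pi_r(y)e^{-\Lambda|x-y|}$. Then $p_0\ge\pi_r$, and $-\log p_0$ is convex and $\Lambda$-Lipschitz. Splitting the supremum according to $|x-y|$ gives

$$\int(p_0-\pi)_+\le\sum_{j\ge1}e^{-\Lambda jr}W((j+1)r)\le4e^{-\Lambda r}=\delta/4.$$

Normalize $p_0$ and convolve it with a Gaussian narrow enough to change it by at most $\delta/2$ in $L^1$. Convolution preserves log-concavity and the Lipschitz bound on the logarithm, and makes the logarithm smooth with bounded Hessian. The result $p$ satisfies the displayed bounds.

The claim about the Poincaré constant is (F1). The overlap functions of $p$ and $\pi$ differ by at most $6\varepsilon$. Applying Lemma 2.2(a) to both densities, at $e_i/(2\rho_i)$ and at $e_i/\rho_i$, proves the last claim. ∎

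### A.4. A Hardy inequality for conditional widths

Fix a coordinate $i$ and write $x=(t,y)$, with $t=x_i$ and $y=x_{-i}$.

**Lemma A.3.** *Let $p=e^{-U}$ be smooth, positive and log-concave, with Poincaré constant at most $V$. Put $s=1/\rho_i(p)$, and let $1/b(y)$ be the maximum of the conditional density of $t$ given $y$. Let $0<\delta\le1/100$ and $L=\log(1/\delta)$. Then $\Pr_p(b>CLs)\le\delta$, and every smooth bounded $w$ satisfies*

$$E_p\Big[\frac{w^2}{b^2}\,1\{b\ge\delta s\}\Big]\lesssim\frac{L^7}{s^2}\Big(E_pw^2+V E_p|\nabla w|^2+\delta\|w\|_\infty^2\Big). \tag{A.4}$$

**Proof.** Assume $\|w\|_\infty=1$.

*Step 1: reduction to chord lengths.* Let $\hat p$ be the distribution with density $e^{-u}$ on $\{(t,y,u):u>U(t,y)\}$. Its $x$-marginal is $p$. Put

$$U_*(y)=\min_tU(t,y),\qquad\Omega=\{(y,u):u>U_*(y)\}.$$

Above each point of $\Omega$ lies a chord $\{t:U(t,y)<u\}$. Its length $\ell(y,u)$ is concave on $\Omega$. A bar will denote the average of a function over this chord.

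The measure $m=se^{-u}dy\,du$ is a log-concave probability measure on $\Omega$. With $\lambda=\ell/s$, the $(y,u)$-marginal of $\hat p$ is $\lambda m$. In particular $\int\lambda\,dm=1$.

Given $y$, the variable $v=u-U_*(y)$ has density $\ell e^{-v}/b(y)$ under $\hat p$. By (A.1), $\ell\ge b$ when $v\ge1$, and this event has conditional probability at least $1/e$. Hence (5) gives $\Pr_p(b\ge2t)\le2e\cdot e^{-t/s}$, which is the first claim.

Again by (A.1), $\hat p(v>4L)\lesssim\delta^3$. If $v\le4L$ and $b\ge\delta s$, then $\max(\ell,\delta s)\le4eLb$. The left side of (A.4) is therefore at most

$$\frac{CL^2}{s^2}\Big(\int\overline{w^2}\,\frac{\lambda}{\max(\lambda,\delta)^2}\,dm+\delta\Big).$$

The region $\lambda<\delta^3$ contributes at most $\delta$ to the integral. It remains to prove

$$\int_{\lambda\ge\delta^3}\frac{\overline{w^2}}\lambda\,dm\lesssim L^5\int\Big(\overline{w^2}+V\,\overline{|\nabla w|^2}\Big)\lambda\,dm+\delta. \tag{A.5}$$

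*Step 2: decomposition into needles.* Choose $\kappa>0$ so small that $\hat p(\kappa|u|>\sqrt V)\le\delta^7$. Apply (F4) to $m$ and $\phi=\lambda-1$, using the Euclidean metric $|dy|^2+\kappa^2du^2$. The moment condition holds because $m$ and $\lambda m$ are log-concave. Extend $\psi$ to a 1-Lipschitz function on the whole space.

Both $t$ and $\psi(y,0)$ are 1-Lipschitz functions of $x$. By (F2), there are numbers $c_1,c_2$ and $R=CL\sqrt V$ such that

$$G=\{(t,y,u):|t-c_1|\le R,\ |\psi(y,u)-c_2|\le R\}$$

satisfies $\hat p(G^c)\lesssim\delta^7$. Since $\psi$ measures arc length on each needle, two points of $G$ above the same needle have $x$-coordinates at distance at most $4R$.

Let $\hat p_\omega$ be the distribution obtained by drawing from $\lambda m_\omega$ and then uniformly on the chord. These distributions mix to $\hat p$. It suffices to show, for each needle, that

$$\int_{\lambda\ge\delta^3}\frac{\overline{w^2}}\lambda\,dm_\omega\lesssim\int\Big(L^2\,\overline{w^2}+L^3R^2\,\overline{|\nabla w|^2}\Big)\lambda\,dm_\omega+\delta+\delta^{-6}\hat p_\omega(G^c). \tag{A.6}$$

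For a point mass this is trivial, since then $\lambda=1$.

*Step 3: the geometry of one needle.* Let $q(r)$ be the density of $m_\omega$ in arc length, with supremum $1/\beta$. The interval $\{q\ge1/(e\beta)\}$ has length between $\beta$ and $e\beta$. Let $J_1$ be its middle three fifths and $J_2$ its middle fifth.

For $r_1\in J_1$, concavity and nonnegativity give

$$\lambda(r)\le\lambda(r_1)(1+5|r-r_1|/\beta).$$

Integrating against $q$ and using (A.1) shows that $\lambda\ge c$ on $J_1$. There $1/\lambda\lesssim\lambda$, so the contribution of $J_1$ to the left side of (A.6) has the required bound.

The interval $I=\{q\ge\delta^5/\beta\}$ has length at most $CL\beta$. Its complement has probability at most $C\delta^4$ and contributes at most $C\delta$. On $I$, concavity gives $\lambda(r)\ge c\operatorname{dist}(r,\partial I)/|I|$. Therefore the remaining set $I'=(I\setminus J_1)\cap\{\lambda\ge\delta^3\}$ satisfies

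$$\int_{I'}\frac{dr}{\lambda(r)}\lesssim L|I|\lesssim L^2\beta. \tag{A.7}$$

*Step 4: joining short chords to central chords.* For $\theta\in(0,1)$, let $x(r,\theta)\in\mathbb R^d$ be the point at relative position $\theta$ on the chord above $r$. Fix $r\in I'$ and $r'\in J_2$. For $z\in[0,1]$ put

$$x_z=(1-z)x(r,\theta)+zx(r',\theta),\qquad r_z=(1-z)r+zr',\qquad\lambda_z=(1-z)\lambda(r)+z\lambda(r').$$

By convexity, $x_z$ lies on the chord above $r_z$. For uniform $\theta$, it is uniform on a subinterval of length $s\lambda_z$. Hence

$$\lambda_z\int_0^1|\nabla w(x_z)|^2d\theta\le\big(\lambda\,\overline{|\nabla w|^2}\big)(r_z).$$

We also have $\int_0^1dz/\lambda_z\lesssim L$, $|r-r'|\ge\beta/5$, and $q(r_z)\ge q(r)/e$. The Cauchy–Schwarz inequality gives

$$\int_0^1\Big(\int_0^1|\nabla w(x_z)|\,dz\Big)^2d\theta\lesssim\frac{L}{\beta q(r)}\int\lambda\,\overline{|\nabla w|^2}\,dm_\omega. \tag{A.8}$$

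If both endpoints, with their $u$-coordinates, belong to $G$, then

$$w(x(r,\theta))^2\le2w(x(r',\theta))^2+32R^2\Big(\int_0^1|\nabla w(x_z)|\,dz\Big)^2.$$

Otherwise use $w^2\le1$. Average over $\theta$ and over uniform $r'\in J_2$. The law of the second endpoint is then at most $C\hat p_\omega$, because $\lambda q\gtrsim1/\beta$ on $J_2$.

Multiply by $q(r)/\lambda(r)$ and integrate over $I'$. By (A.7), (A.8) and $q\le1/\beta$, the two displayed terms give the integral on the right side of (A.6). The event that the first endpoint is outside $G$ contributes at most $\delta^{-6}\hat p_\omega(G^c)$, since $1/\lambda\le\delta^{-6}\lambda$. The corresponding event for the second endpoint contributes at most $CL^2\hat p_\omega(G^c)$. This proves (A.6), and averaging over needles proves (A.5). ∎

### A.5. Proof of Theorem 3.2

Put $N=S^2V\ge d/8$ and $s_i=1/\rho_i$. Let

$$\delta=\{\varepsilon/(16N)\}^K,\qquad L=\log(1/\delta),$$

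where $K$ is a large universal constant. The implied constants below do not depend on $K$. Apply Lemma A.2 with $\varepsilon/100$ and $\delta$ to obtain $p=e^{-U}$, with $|\nabla U|\le\Lambda\lesssim SL/\varepsilon$.

For a density $\nu$ on $\mathbb R^d$, define

$$\mathcal D_i^\nu(f)=\frac1{s_i}\int_{-s_i}^{s_i}\int\min\{\nu(x),\nu(x+te_i)\}\{f(x+te_i)-f(x)\}^2dx\,dt.$$

The $N(0,\gamma_i^2)$ density is at least $c_a/s_i$ on $[-s_i,s_i]$. Together with (2) and Lemma A.2, this gives

$$\mathcal D_i^p(f)\le2\mathcal D_i^\pi(f)+16\delta\le C_a\mathcal E_{i,\gamma_i}(f)+16\delta,\qquad\operatorname{Var}_\pi f\le\operatorname{Var}_pf+\varepsilon/2. \tag{A.9}$$

All expectations below are under $p$. Write $v=\operatorname{Var}_pf\le1$.

*Step 1: a decomposition along coordinates.* Let $V'=CV$ bound the Poincaré constant of $p$, and set

$$F=(A+1/V')^{-1}(f-Ef),\qquad w_i=\partial_iF.$$

The spectral theorem gives $E(fAF)\ge v/2$, $E(AF)^2\le v$ and $E(FAF)\le V'v$. Applying (F3), and writing $F=\int_0^\infty e^{-t/V'}e^{-tA}(f-Ef)\,dt$ for the last bound, we obtain

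$$\sum_iEw_i^2\lesssim Vv,\qquad\sum_iE|\nabla w_i|^2\le v,\qquad\|w_i\|_\infty^2\lesssim V. \tag{A.10}$$

We have $AF=\sum_ih_i$, where

$$h_i=-\partial_iw_i+w_i\partial_iU,\qquad E(h_i\mid X_{-i})=0.$$

The conditional mean vanishes for $F\in C_c^\infty$ because $ph_i=-\partial_i(pw_i)$. It vanishes for our $F$ by approximation, using (F3) and the boundedness of $\nabla U$. Since $U$ is Lipschitz, mollification converges in $H^1(p)$, so Lemma A.3 applies to $w_i$.

*Step 2: one coordinate.* Let $b=b_i(X_{-i})$ be the conditional width from Lemma A.3. The Lipschitz bound gives $b\ge2/\Lambda$. By Lemma 2.2(d), $\Lambda s_i\lesssim L\sqrt N/\varepsilon$. For large $K$, the indicator in (A.4) is therefore identically one.

Using $(\partial_iU)^2\le\Lambda|\partial_iU|$, (A.3) and $\Lambda b\ge2$, we find

$$E(h_i^2\mid X_{-i})\lesssim\Lambda b\;E\big(|\nabla w_i|^2+w_i^2/b^2\mid X_{-i}\big).$$

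On lines with $b\le CLs_i$, the factor $s_i/b+b^2/s_i^2$ in (A.2) is at most a constant times $L^3s_i/b$. Since $h_i$ has conditional mean zero,

$$|E(fh_i\mid X_{-i})|^2\le\operatorname{Var}(f\mid X_{-i})\,E(h_i^2\mid X_{-i}).$$

Apply (A.2), and then the Cauchy–Schwarz inequality in $X_{-i}$, to get

$$
\begin{aligned}
\big|E(fh_i1\{b\le CLs_i\})\big|^2&\lesssim\mathcal D_i^p(f)\,L^3\Lambda s_i\,E\big(|\nabla w_i|^2+w_i^2/b^2\big)\\
&\lesssim\rho_i\mathcal D_i^p(f)\,L^{10}\Lambda\,\big(Ew_i^2+VE|\nabla w_i|^2+\delta V\big).
\end{aligned}
$$

The second line uses (A.4), $s_i^2\le32V$ and $\|w_i\|_\infty^2\lesssim V$.

The other lines have probability at most $\delta$. They contribute at most $\sqrt\delta\,\|h_i\|_2\lesssim\sqrt\delta\,\Lambda\sqrt V$ to $|E(fh_i)|$.

*Step 3: summation.* Sum over $i$, using the Cauchy–Schwarz inequality and (A.10):

$$v\lesssim\Big\{L^{10}\Lambda V(v+d\delta)\sum_i\rho_i\mathcal D_i^p(f)\Big\}^{1/2}+d\sqrt\delta\,\Lambda\sqrt V.$$

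By the arithmetic–geometric mean inequality,

$$v\lesssim L^{10}\Lambda V\sum_i\rho_i\mathcal D_i^p(f)+d\delta+d\sqrt\delta\,\Lambda\sqrt V.$$

Insert (A.9), $\Lambda\lesssim SL/\varepsilon$, $\sum\rho_i\le\sqrt d\,S/2$ and $d\le8N$. This yields

$$\operatorname{Var}_\pi f\le\frac{C_aL^{11}}\varepsilon\,SV\sum_i\rho_i\mathcal E_{i,\gamma_i}(f)+\frac{CL^{11}N^{3/2}\sqrt\delta}{\varepsilon}+\frac\varepsilon2.$$

Since $16N/\varepsilon\ge8$, a universal choice of $K$ makes the middle term at most $\varepsilon/2$. As $L=K\log(16S^2V/\varepsilon)$, this proves (7). ∎

## References

Andrieu, C., Lee, A., Power, S., Wang, A.Q., 2022. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. Ann. Statist. 50, 3592–3618.

Andrieu, C., Lee, A., Power, S., Wang, A.Q., 2024. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. Ann. Appl. Probab. 34, 4022–4071.

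Andrieu, C., Power, S., 2026. A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

Ascolani, F., Lavenant, H., Zanella, G., 2024. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bakry, D., Gentil, I., Ledoux, M., 2014. Analysis and Geometry of Markov Diffusion Operators. Springer, Cham.

Baxendale, P.H., 2005. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann. Appl. Probab. 15, 700–738.

Besag, J., Green, P., Higdon, D., Mengersen, K., 1995. Bayesian computation and stochastic systems. Statist. Sci. 10, 3–41.

Chimisov, C., Łatuszyński, K., Roberts, G.O., 2018. Adapting the Gibbs sampler. arXiv:1801.09299.

Klartag, B., 2017. Needle decompositions in Riemannian geometry. Mem. Amer. Math. Soc. 249, no. 1180.

Klartag, B., 2023. Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica, Paper 4.

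Kook, Y., Vempala, S.S., 2026. Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

Laddha, A., Vempala, S.S., 2023. Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. Discrete Comput. Geom. 70, 406–425.

Łatuszyński, K., Roberts, G.O., Rosenthal, J.S., 2013. Adaptive Gibbs samplers and related MCMC methods. Ann. Appl. Probab. 23, 66–98.

Levine, R.A., Yu, Z., Hanley, W.G., Nitao, J.J., 2005. Implementing componentwise Hastings algorithms. Comput. Statist. Data Anal. 48, 363–389.

Milman, E., 2009. On the role of convexity in isoperimetry, spectral gap and concentration. Invent. Math. 177, 1–43.

Narayanan, H., Srivastava, P., 2022. On the mixing time of coordinate hit-and-run. Combin. Probab. Comput. 31, 320–332.

Neal, P., Roberts, G.O., 2006. Optimal scaling for partially updating MCMC algorithms. Ann. Appl. Probab. 16, 475–515.

Neal, R.M., 2003. Slice sampling. Ann. Statist. 31, 705–767.

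Power, S., 2026. Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408.

Röckner, M., Wang, F.-Y., 2001. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. J. Funct. Anal. 185, 564–603.

Secchi, C., Zanella, G., 2025. Spectral gap of Metropolis-within-Gibbs under log-concavity. arXiv:2509.26175.
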